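\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the generalization error bounds\\
for learning algorithms with bounded updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Fu and Zheng on the
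generalization error of iterative algorithms with bounded updates. The
original argument uses the mutual information bound, the chain rule for
entropy, the Gaussian maximum entropy inequality, the entropy power
inequality and a covariance recursion. We use none of them. The theorem
follows from the sub-Gaussian assumption by translating a Gaussian integral
and applying Jensen's inequality and the triangle inequality. The proof also
lowers the constant $2\pi e$ to $2\pi$, and examples show that the resulting
constants are optimal.
\end{abstract}

\section{Introduction}

A learning algorithm is fitted to a finite sample but is judged on the
distribution that produced the sample. The expected difference between the
two risks is its generalization error. For sub-Gaussian losses,
\citet{russo} and \citet{xu} bound this error by the mutual information
between the sample and the learned weights.

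That information can be infinite when the algorithm injects no noise.
\citet{neu} therefore analyze stochastic gradient descent (SGD) through a
surrogate with Gaussian noise at every step. \citet{fu} perturb only the last
step, and so cover every algorithm whose updates are bounded. Their main
result, Theorem~4.10, has three parts: a bound on the variance of the
accumulated update, a generalization bound with a perturbation term, and a
generalization bound without that term for algorithms of high randomness.

We prove all three parts directly. The idea is to fix the entire run of the
algorithm and integrate over the added noise first. The learned weights are
then just the center of a Gaussian. Moving this center to a point independent
of the data costs a factor whose logarithm is affine in the noise, and the
mean of that logarithm is the variance term of the theorem.

The contributions are the following.
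\begin{itemize}
\item We give a self-contained proof of the theorem of Fu and Zheng under its
original hypotheses. Appendices~\ref{app:variance} and~\ref{app:main}, about
one page together, contain all of it.
\item The proof gives smaller constants, and a separate construction shows
that they cannot be lowered.
\item We correct a misprinted index in the original statement and determine
for which learning rates the printed version is true.
\end{itemize}

\section{Related works}

The relevant work falls into two groups. The first bounds the generalization
error by an information measure and then estimates that measure for a given
algorithm. \citet{pensia} do this for noisy iterative algorithms, and
\citet{neu}, \citet{wang}, \citet{fu} and \citet{peng} do it for surrogates of
noiseless ones. A common tool for the second step, besides entropy
inequalities, is a bound on the relative entropy between Gaussian mixtures
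(\citealp[Lemma~3.4.2]{raginsky}; \citealp[Lemma~4]{neu}).

The second group works with exponential moments and likelihood ratios, in the
PAC-Bayesian manner of \citet{catoni}. The closest work to ours is that of
\citet{hellstrom}, who recover the mutual information bound from an
exponential inequality by Jensen's inequality. Lemma~\ref{lem:jensen} is this
step of theirs, stated for two arbitrary real random variables. Comparing
Gaussian perturbations of the weights with a Gaussian prior is also standard
\citep{dziugaite}. \citet{viallard} evaluate the likelihood ratio at the
sampled noise, and \citet[Appendix~F]{fu} center a prior at the mean weights
in a PAC-Bayesian variant of their bound. \textbf{Our contribution is to show
that these elementary devices prove the whole bounded updates theorem, with no
information measure left to estimate.}

\section{Preliminary}

Let $S_n=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ be a sample from a space
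$\mathcal Z$, and let $f:\R^d\times\mathcal Z\to\R$ be a jointly measurable
loss. The empirical risk, the population risk and their difference are
\[
F_{S_n}(w)=\frac1n\sum_{i=1}^n f(w,Z_i),\qquad
F_\mu(w)=\E_{Z\sim\mu}f(w,Z),\qquad G=F_{S_n}-F_\mu .
\]
The algorithm starts at a point $W_0$ independent of $S_n$ and sets
$W_t=W_{t-1}+\eta_tu_t$ for $1\le t\le T$. The learning rates $\eta_t\ge0$ are
deterministic. The directions $u_t$ may depend in any way on the sample, the
past and internal randomness. With $\|\cdot\|$ the Euclidean norm, the
generalization error, the accumulated update and its variance are
\[
\gen=\E\,G(W_T),\qquad U=\sum_{t=1}^T\eta_tu_t,\qquad
\V(U)=\E\big\|U-\E[U\mid W_0]\big\|^2 .
\]
All proofs remain valid if $\E[U\mid W_0]$ is replaced throughout by $\E U$.

For $\sigma>0$, let $\epsilon\sim\mathcal N(0,\sigma^2I_d)$ be independent of
everything above. The perturbation term is
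\[
\Delta_\sigma=\big|\E[G(W_T)-G(W_T+\epsilon)]\big| .
\]
If $U$ has a conditional density $p_U$ given $(W_0,S_n)$, its conditional
entropy is $h(U\mid W_0,S_n)=-\E\log p_U(U)$. The algorithm has \emph{high
randomness} if this density exists and the entropy is defined and nonnegative.
Logarithms are natural, and $x^{\pm}=\max\{\pm x,0\}$.

\section{Generalization bound}

We first bound the generalization error by the variance of the update, and
then specialize to bounded updates.

\subsection{Generalization bounds with variance of update}

\begin{assumption}\label{as:subg}
There is $R>0$ such that, for all $w\in\R^d$ and $\lambda\in\R$,
\[
\E_{Z\sim\mu}\,e^{\lambda(f(w,Z)-F_\mu(w))}\le e^{\lambda^2R^2/2}.
\]
\end{assumption}

\begin{theorem}\label{thm:variance}
Let Assumption~\ref{as:subg} hold and let $\V(U)<\infty$.
\begin{enumerate}
\item[(a)] For every $\sigma>0$,
\[
|\gen|\le\sqrt{\frac{R^2\,\V(U)}{n\sigma^2}}+\Delta_\sigma .
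\]
\item[(b)] If the algorithm has high randomness, then
\[
|\gen|\le\sqrt{\frac{2\pi R^2\,\V(U)}{n}} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is Theorem~4.7 of \citet{fu}. Part (b) is their Theorem~4.5 with
$2\pi$ in place of $2\pi e$. In part (b), a loss given only on a measurable
set containing the weights may be extended by zero.
\end{remark}

\subsection{Generalization bounds for bounded updates}

\begin{definition}
The algorithm has \emph{updates bounded by $L$} if $\|u_t\|\le L$ almost
surely for $1\le t\le T$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that the updates are bounded by $L$, and put $r=L\sum_{t=1}^T\eta_t$.
Then
\begin{equation}\label{eq:var}
\V(U)\le r^2\le
B:=4L^2\sum_{t=1}^T\eta_t^2+2L^2\sum_{t=1}^T\eta_t\sum_{i=1}^{t-1}\eta_i .
\end{equation}
Under Assumption~\ref{as:subg}, for every $\sigma>0$,
\begin{equation}\label{eq:noise}
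|\gen|\le\sqrt{\frac{R^2r^2}{n\sigma^2}}+\Delta_\sigma .
\end{equation}
If in addition the algorithm has high randomness, then
\begin{equation}\label{eq:random}
|\gen|\le\sqrt{\frac{2\pi R^2r^2}{n}} .
\end{equation}
\end{theorem}

Enlarging $r^2$ to $B$ and $2\pi$ to $2\pi e$ gives Theorem~4.10 of
\citet{fu}. The inner summand $\eta_i$ of $B$ is printed there as $\eta_t$;
Section~\ref{sec:index} treats that reading as well.

\paragraph{Proof sketch.}
Appendices~\ref{app:variance} and~\ref{app:main} give the complete argument.
\textbf{Step 1.} Write $W_T=m+D$, where $m=W_0+\E[U\mid W_0]$ is independent
of the sample. At each point $m+x$ with $x$ fixed, the gap $G$ is
sub-Gaussian.
\textbf{Step 2.} An explicit weight $e^{-K}$ turns the expectation at the
learned weights into a Gaussian integral over $x$. Jensen's inequality then
bounds the squared mean gap by $2R^2\,\E K/n$. Here $\E K=\V(U)/(2\sigma^2)$
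for the perturbed weights, and $\E K\le\pi\V(U)$ under high randomness.
\textbf{Step 3.} The triangle inequality gives $\|U\|\le r$.

\paragraph{Technique novelty.}
The simplification lies in the order of integration. Given only $(W_0,S_n)$,
the law of $W_T+\epsilon$ is a Gaussian mixture, whose entropy has to be
estimated. Given the whole run, it is a single Gaussian. The weight $e^{-K}$
is allowed to depend on the whole run, so the mixture never has to be formed.

\section{Analysis}

Nothing in this section is needed to prove Theorem~\ref{thm:main}.

\subsection{Compared with \citet{fu}}

Table~\ref{tab:compare} shows what replaces each part of the original proof.
The dimension $d$ enters the original entropy estimates and is later removed
with $\log(1+x)\le x$. It does not appear in our estimates.

\begin{table}[ht]
\centering
\small
\caption{The ingredients of the two proofs.}\label{tab:compare}
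\smallskip
\begin{tabular}{l|l|l}
\hline
Task & \citet{fu} & This paper\\
\hline
Bounding the mean gap & mutual information bound & Jensen's inequality\\
Random initialization & chain rule for entropy & Tonelli's theorem\\
Added noise & maximum entropy, entropy power & $\E\langle D,\epsilon\rangle=0$\\
High randomness & maximum entropy & $\int e^{-\pi\|x\|^2}\dd x=1$\\
Variance of the update & covariance recursion & triangle inequality\\
\hline
\end{tabular}
\end{table}

\subsection{Compared with relative entropy based methods}

We know of no other published proof of the full theorem. The shortest one that
we can assemble from published tools runs as follows. Condition on $W_0$.
Bound the mean gap by the relative entropy to a Gaussian reference measure, as
in \citet[Corollary~1 and Remark~1]{hellstrom}. For the perturbed weights,
bound this relative entropy by \citet[Lemma~4]{neu}, which in turn follows
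from convexity of relative entropy and its formula for two Gaussians.

This route also avoids the entropy power inequality, and it can be made to
give our constants. Its first stage, however, already contains the change of
measure and the use of Jensen's inequality that make up our proof of
Theorem~\ref{thm:variance}. Applying them before averaging over the run makes
its second stage unnecessary.

\subsection{Optimality of the constants}

\begin{proposition}\label{prop:sharp}
Fix $R,\sigma>0$, $\delta\in(0,1)$ and learning rates that are not all zero.
For each of \eqref{eq:noise} and \eqref{eq:random}, there are $n$, $d$, $L>0$,
$\mu$, a smooth loss with values in $[0,2R]$ and an algorithm satisfying the
hypotheses of that bound, such that $\gen$ is at least $1-\delta$ times its
right-hand side. For \eqref{eq:noise}, one can also arrange that
$\Delta_\sigma\le\delta\,\gen$.
\end{proposition}

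The proof is in Appendix~\ref{app:sharp}.

\subsection{The index in the original statement}\label{sec:index}

Read literally, Theorem~4.10 of \citet{fu} has
\[
B'=4L^2\sum_{t=1}^T\eta_t^2+2L^2\sum_{t=1}^T\eta_t\sum_{i=1}^{t-1}\eta_t
=2L^2\sum_{t=1}^T(t+1)\eta_t^2
\]
in place of $B$. The intended quantity is $B$, which is what their Appendix~D
computes when it applies the theorem.

If $r^2\le B'$, Theorem~\ref{thm:main} implies the literal statement too. This
includes all constant and nondecreasing learning rates, for which $B\le B'$.
If $r^2>B'$, the literal statement is false: take a unit vector $v$, one
independent uniform sign $\xi$, and $u_t=\xi Lv$ for all $t$, so that
$\V(U)=r^2$. Thus Theorem~\ref{thm:main} gives the literal statement for
exactly those learning rates for which it is true.

The second case does occur. For $\eta_t=1/t$ and $H_T=\sum_{t\le T}1/t$, we
have $r^2=L^2H_T^2$ and $B'\le2L^2(H_T+2)$, so $B'/r^2\to0$. By
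Proposition~\ref{prop:sharp}, both literal generalization bounds then also
fail for large $T$.

\section{Limitation}

The shorter proof leaves the limitations of the theorem in place. The term
$\Delta_\sigma$ must still be controlled by other means. Also,
\eqref{eq:random} depends on the dimension through its hypothesis. The
Gaussian maximum entropy inequality gives
$h(U\mid W_0,S_n)\le\frac d2\log(2\pi e\V(U)/d)$, so high randomness forces
$r^2\ge d/(2\pi e)$. The right-hand side of \eqref{eq:random} is therefore at
least $R\sqrt{d/(en)}$, and does not vanish when $d$ is proportional to $n$.

\section{Conclusion}

The bounded updates theorem follows from a Gaussian change of variables,
Jensen's inequality and the triangle inequality. Integrating over the noise
with the run held fixed removes the entropy estimates from its proof, and the
constants obtained in this way are optimal.

\newpage
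\appendix

\section{Proof of Theorem \ref{thm:variance}}\label{app:variance}

\begin{lemma}\label{lem:jensen}
Let $s>0$, and let $Y,K$ be real random variables with $\E K^+<\infty$ and
$\E e^{\lambda Y-K}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\R$. Then $Y$
and $K$ are integrable, and $(\E Y)^2\le2s^2\,\E K$.
\end{lemma}

\begin{proof}
Since $x\le e^x$, we have $|Y|+K^-\le K^++e^{Y-K}+e^{-Y-K}$, which gives
integrability. By Jensen's inequality,
$\lambda\E Y-\E K\le\lambda^2s^2/2$. Take $\lambda=\E Y/s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Put $s^2=R^2/n$, $m=W_0+\E[U\mid W_0]$ and $D=W_T-m$, so that
$\E\|D\|^2=\V(U)$. For fixed $w$, Assumption~\ref{as:subg} and the
independence of the $Z_i$ give
$\E e^{\lambda G(w)}\le(e^{\lambda^2R^2/(2n^2)})^n=e^{\lambda^2s^2/2}$.
The point $m$ is a function of $W_0$, hence independent of $S_n$. By Tonelli's
theorem, every probability density $q$ on $\R^d$ therefore satisfies
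\begin{equation}\label{eq:mgf}
\E\int e^{\lambda G(m+x)}q(x)\dd x\le e^{\lambda^2s^2/2}
\qquad(\lambda\in\R).
\end{equation}

\emph{(a)} Let $\varphi$ be the density of $\epsilon$, and take
\[
Y=G(W_T+\epsilon),\qquad
K=\log\frac{\varphi(\epsilon)}{\varphi(D+\epsilon)}
=\frac{\|D\|^2+2\langle D,\epsilon\rangle}{2\sigma^2}.
\]
As $\epsilon$ is centered and independent of $D$, $K$ is integrable with
$\E K=\V(U)/(2\sigma^2)$. Integrate over $\epsilon$ first and substitute
$x=D+y$:
\[
\E e^{\lambda Y-K}
=\E\int e^{\lambda G(m+D+y)}\varphi(D+y)\dd y
=\E\int e^{\lambda G(m+x)}\varphi(x)\dd x .
\]
By \eqref{eq:mgf} and Lemma~\ref{lem:jensen},
$(\E Y)^2\le s^2\V(U)/\sigma^2$. Finally, $|\gen|\le|\E Y|+\Delta_\sigma$.

\emph{(b)} Let $p$ be the conditional density of $D$ given $(W_0,S_n)$. It is
a translate of $p_U$, and $p(D)=p_U(U)>0$ almost surely. Take
\[
Y=G(W_T),\qquad K=\pi\|D\|^2+\log p(D).
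\]
High randomness gives $\E K^+<\infty$ and
$\E K=\pi\V(U)-h(U\mid W_0,S_n)\le\pi\V(U)$. Integrate over $D$ first, given
$(W_0,S_n)$. The density $p$ cancels:
\[
\E e^{\lambda Y-K}
=\E\int_{\{p>0\}}e^{\lambda G(m+x)}e^{-\pi\|x\|^2}\dd x .
\]
Since $e^{-\pi\|x\|^2}$ is a probability density, \eqref{eq:mgf} and
Lemma~\ref{lem:jensen} give $\gen^2\le2\pi s^2\V(U)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
The triangle inequality gives $\|U\|\le r$, and centering does not increase a
second moment. Hence
\[
\V(U)\le\E\|U\|^2\le r^2
=L^2\sum_{t=1}^T\eta_t^2+2L^2\sum_{t=1}^T\eta_t\sum_{i=1}^{t-1}\eta_i\le B .
\]
This is \eqref{eq:var}. Inserting $\V(U)\le r^2$ into
Theorem~\ref{thm:variance} gives \eqref{eq:noise} and \eqref{eq:random}.
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Both examples select the largest of many independent statistics, as
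\citet{russo} do to show that their own bound is tight. We use one classical
fact \citep[Chapter~2]{boucheron}: for independent standard normal variables
$g_1,\dots,g_N$, both $\E\max_jg_j$ and $\E\max_j|g_j|$ are asymptotic to
$a=\sqrt{2\log N}$ as $N\to\infty$.

\begin{proof}
Let $A_1,\dots,A_N\subset\R^d$ be pairwise disjoint closed sets. Choose smooth
functions $\psi_j:\R^d\to[0,1]$ with disjoint supports and $\psi_j=1$ on
$A_j$. Let $\mu$ be uniform on $\{-1,1\}^N$, and set
\[
f(w,z)=R\Big(1+\sum_{j=1}^Nz_j\psi_j(w)\Big)\in[0,2R].
\]
Assumption~\ref{as:subg} holds because at most one $\psi_j(w)$ is nonzero and
$\cosh x\le e^{x^2/2}$.

Let $\bar z_j$ be the sample mean of coordinate $j$, and let $J$ be the first
index that maximizes it. The algorithm starts at $W_0=0$, picks $W\in A_J$
with $\|W\|\le r$, and takes $u_t=W/\sum_i\eta_i$. Then $W_T=W$, the updates
are bounded by $L=r/\sum_i\eta_i$, and
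\[
\gen=R\,\E\max_j\bar z_j,\qquad \sup_w|G(w)|\le M:=R\max_j|\bar z_j| .
\]
For fixed $N$, the vector $\sqrt n\,\bar z$ converges in law to
$(g_1,\dots,g_N)$ and has bounded second moments, so both expected maxima
converge. Choosing $n$ large enough for each $N$, we obtain
\begin{equation}\label{eq:max}
\gen\sim\E M\sim\frac{Ra}{\sqrt n}\qquad(N\to\infty).
\end{equation}
It remains to choose $d$, $r$, the sets $A_j$ and the point $W$.

\emph{The bound \eqref{eq:noise}.} Take $d=N\ge2$, $r=\sigma(a+\sqrt a)$,
\[
A_j=\{w:\ w_j\ge\sigma(a+1),\ \ w_i\le\sigma a\text{ for all }i\ne j\},
\]
and $W=re_J\in A_J$, where $e_J$ is the $J$th basis vector. Given $S_n$, the
probability that $W+\epsilon\notin A_J$ is at most
\[
\rho=\Prob(g_1>\sqrt a-1)+N\,\Prob(g_1>a)
\le\Prob(g_1>\sqrt a-1)+\frac1{a\sqrt{2\pi}}\longrightarrow0 .
\]
Since $G$ is constant on $A_J$, we have
$\Delta_\sigma\le2\rho\,\E M=o(\gen)$. Also $r/\sigma\sim a$. By
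\eqref{eq:max}, the ratio of the two sides of \eqref{eq:noise} tends to $1$.

\emph{The bound \eqref{eq:random}.} Take $r^2=d/(2\pi)$ and let $d\to\infty$.
The ball of radius $r$ has volume $v=(d/2)^{d/2}/\Gamma(d/2+1)$, and
$\log v\sim d/2$ by Stirling's formula. Put $N=\lfloor v/2\rfloor$, and let
$A_j$ be the closed shell between the centered balls of volumes $2j-1$ and
$2j$. Draw $W$ uniformly from $A_J$. Each shell has volume $1$, so
$h(U\mid W_0,S_n)=0$. Also $a\sim\sqrt d=\sqrt{2\pi}\,r$. By \eqref{eq:max},
the ratio of the two sides of \eqref{eq:random} tends to $1$.
\end{proof}

\end{document}
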